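# Online routing and searching with multiple teams: the speed-up against blocked edges is logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much faster $L$ teams can find a hidden target than one team when roads may be blocked. The teams know an undirected edge-weighted graph with at most $\lambda$ potential target vertices, each with a search cost. At most $k$ edges are blocked, and a blockage is disclosed when one of its end-vertices is visited. The objective is the time of detection. Under complete communication, we prove that the optimal competitive ratio on general graphs is $\Theta(1+\lambda/L+k/\log(L+1))$, for both deterministic and randomized solutions. Teams therefore give a linear speed-up against an unknown target, but only a logarithmic one against blockages. The case $\lambda=1$ determines, up to a constant factor, the ratio of the multi-agent $k$-Canadian Traveler Problem with complete communication. The upper bound places no limit on computation and rests on a metric version of the anti-isolation lemma for directed graphs. For $k\ge8$ and $L\le2^{k/4}$, we also determine the order of the ratio without communication and, when $\lambda=1$, with limited communication.

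**Keywords** Competitive analysis · Online blocked edges · Multiple teams · Canadian Traveler Problem · Fault tolerance

## 1 Introduction

Search operations on damaged road networks are rarely left to a single team. A planner who dispatches several teams needs to know how much time the extra teams save, and how much of the saving depends on communication. Shiri and Tozan (2022) introduced the Online Routing and Searching Problem with $k$ blocked edges ($k$-ORSP) for one search-and-detection team. They proposed the analysis of multiple teams under different levels of communication as a research direction. We carry out this analysis on general graphs.

The input is a finite undirected graph $G=(V,E)$ with traveling costs $d_e\ge0$, a source $v_s$, and a set $V^t$ of at most $\lambda$ potential target vertices with search costs $s_v\ge0$. The target vertex $v_*\in V^t$ is hidden. So is a set $B$ of at most $k$ blocked edges, whose removal leaves $G$ connected. A team learns that an edge is blocked when it visits one of its end-vertices.

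There are $L$ teams, which start at $v_s$ at time 0 and move simultaneously. Traversing $e$ takes time $d_e$, and searching $v$ occupies one team for time $s_v$. Teams may wait at vertices and may share vertices and edges. The cost of a solution is the time at which a search of $v_*$ is first completed. We call this problem the $(k,L)$-ORSP.

Among the teams, $L_1$ are *transmitters*, whose observations are immediately known to everyone. The other teams listen but never send anything. Communication is *complete* if $L_1=L$, *limited* if $0<L_1<L$, and *absent* if $L_1=0$. In every case the teams may agree on a plan and on random bits beforehand.

**Table 1** Notation

| Notation | Description |
|---|---|
| $v_s$, $V^t$, $v_*$ | source, potential targets, target vertex |
| $B$, $F$ | blocked edges, blocked edges disclosed so far |
| $k$, $\lambda$ | bounds on the sizes of $B$ and $V^t$ |
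| $L$, $L_1$ | numbers of teams and of transmitters |
| $d_H(u,v)$ | cost of a cheapest path from $u$ to $v$ in a graph $H$ |
| $\log$ | logarithm to base 2 |

The offline optimum is $\mathrm{OPT}=d_{G-B}(v_s,v_*)+s_{v_*}$. A solution has competitive ratio $c$ if its cost is at most $c\cdot\mathrm{OPT}$ on every instance. For a randomized solution we use the expected cost against an oblivious adversary. Our solutions do not know $k$, while our lower bounds hold even if $k$ is known. As usual in competitive analysis, computation time is not charged.

Sec. 1.1 reviews related work and Sec. 1.2 states our contributions. Sec. 2 treats complete communication, and Sec. 3 the other two levels. Sec. 4 summarizes the results and Sec. 5 concludes.

### 1.1 Previous Studies

#### 1.1.1 Online routing problems with blockages

With one team and a known target of search cost zero, the problem is the $k$-Canadian Traveler Problem ($k$-CTP) (Papadimitriou and Yannakakis 1991; Bar-Noy and Schieber 1991). Westphal (2008) proved that its deterministic ratio is $2k+1$ and that its randomized ratio is at least $k+1$. For the $k$-ORSP, Shiri and Tozan (2022) proved that their Lowest-Cost-Search (LCS) algorithm has the optimal deterministic ratio $2(k+\lambda)-1$.

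Zhang et al. (2013) introduced the $k$-CTP with $L$ communicating travelers. They gave the deterministic lower bound $2\lfloor k/L\rfloor+1$ for complete communication. Shiri and Salman (2017, 2019) obtained optimal deterministic and randomized solutions for graphs consisting of edge-disjoint source–destination paths, where the speed-up is linear in $L$. Bergé et al. (2019) studied a different objective, the distance traveled. For general graphs of unbounded size, we know of no published upper bound that improves on the single-team order $k$, and no published lower bound under complete communication that exceeds the order $1+k/L$.

#### 1.1.2 Collective exploration and fault-tolerant graphs

Dereniowski et al. (2015) showed that polynomially many agents can explore an unknown tree in time proportional to its depth. They release agents in waves and split each wave according to the sizes of the known subtrees. We use their scheme. It cannot be applied to $G$ directly, since our number of teams must not depend on the size of $G$.

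The *anti-isolation lemma* is a consequence of the important separators of Marx (2006); see Pilipczuk and Wahlström (2018). Suppose that each of $N$ vertices of a digraph can be made the only one of them reachable from a root by deleting $\kappa$ arcs. The lemma says that $N\le2^{O(\kappa)}$, and Hoppenworth et al. (2025) sharpened the bound to $2^\kappa$. Baswana et al. (2018) built fault-tolerant reachability subgraphs of in-degree $2^\kappa$ by repeatedly passing a farthest minimum cut. Bilò et al. (2022) extended this to distances in unweighted digraphs that grow by a bounded number of arcs.

We need arbitrary costs and a single-exponential bound even at relative precision $1/\kappa$. Our proof follows the repeated-cut idea, but replaces cuts by the dual potentials of flows over time (Ford and Fulkerson 1958).

### 1.2 Our Contributions

Our main result (Theorem 2.3) is that, under complete communication, the optimal deterministic and randomized ratios of the $(k,L)$-ORSP are both
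$$\Theta\Big(1+\frac{\lambda}{L}+\frac{k}{\log(L+1)}\Big),$$
with absolute constants, for all $k\ge0$ and $\lambda,L\ge1$.

The lower bound shows that disjoint paths give the wrong picture of general networks. For a known target, $k$ teams achieve a constant ratio on disjoint paths, but only $\Theta(k/\log k)$ in general. The upper bound is the main work. It shows that a logarithmic speed-up is available on every graph, however large. For a known target, $2^{\Theta(k)}$ teams are thus necessary and sufficient for a constant ratio.

The key tool is a metric anti-isolation lemma (Theorem 2.1). It implies that any set of starting points in a digraph contains $2^{O(\kappa+D/h)}$ points that preserve the distance to a given vertex up to an additive error $h$, under any $\kappa$ arc failures that leave this distance at most $D$ (Theorem 2.2).

For $k\ge8$ and $L\le2^{k/4}$, we also show that the ratio is $\Theta(k+\lambda/L)$ without communication, and $\Theta(k/\log(L_1+1))$ with limited communication and $\lambda=1$ (Theorem 3.1).

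## 2 Online solutions with complete communication

We first derive the lower bounds. We then prove the two structural theorems, use them to route to a known vertex, and build a deterministic solution that meets the lower bounds up to a constant factor.

### 2.1 Lower bounds

The first bound is stated for every level of communication. It embeds the familiar game of learning a string from longest-common-prefix queries.

**Lemma 2.1** *For $k\ge1$, no randomized solution has an expected competitive ratio less than*
$$\frac12\left\lfloor\frac{k-2\log(2L)}{\log(16(L_1+1))}\right\rfloor ,$$
*even when $\lambda=1$.*

*Proof* Take the complete binary tree whose vertices are the binary strings of length at most $k$. Its root is the only potential target. The search cost and the costs of the tree edges are 0. Join each leaf to $v_s$ by an edge of cost 1.

Choose a leaf $x$ uniformly at random. For each proper prefix $u$ of $x$, block the edge from $u$ to the child that is not a prefix of $x$. This blocks $k$ edges and cuts the tree into *pieces*. Each piece contains a leaf, so the graph stays connected. The only leaf in the piece of the root is $x$, and $\mathrm{OPT}=1$. By Yao's principle (Yao 1977), it suffices to consider a deterministic solution.

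Suppose a leaf $y$ first differs from $x$ in position $i$. Everything that can be observed in the piece of $y$ is determined by the first $i$ bits of $x$. We say that $y$ *exposes* this prefix, and that $x$ exposes itself.

Divide time into slots $[i,i+1)$. Entering a piece from $v_s$ takes one unit of time. Hence a team visits at most one piece in a slot, and this piece is determined before the slot begins. We may therefore assume that each team names one leaf at the start of each slot and is told the prefix that it exposes.

Fix a team and group it with all transmitters. This coalition has at most $c=L_1+1$ members, and its behavior depends only on its own observations. Let $Z_i$ be the length of the longest prefix exposed to it in the first $i$ slots. Given its history, the remaining bits of $x$ are uniform. The event $Z_{i+1}-Z_i>g$ requires some member to guess the next $g$ bits, so its conditional probability is at most $c2^{-g}$. Thus $Z_{i+1}-Z_i-\lceil\log c\rceil$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $1/2$. Consequently
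$$\mathbb E\big[2^{(Z_{i+1}-Z_i)/2}\mid\text{history}\big]\le\sqrt{2c}\sum_{g\ge1}2^{-g/2}\le\sqrt{16c}.$$

Markov's inequality gives $\Pr[Z_i=k]\le(16c)^{i/2}2^{-k/2}$. The fixed team can detect the target before time $i$ only if $Z_i=k$. By a union bound over the $L$ teams, detection before time $i$ has probability at most $1/2$ whenever $i\log(16c)\le k-2\log(2L)$. ∎

**Lemma 2.2** *No randomized solution has an expected competitive ratio less than $\frac12\lfloor\lambda/(2L)\rfloor$, even when $k=0$.*

*Proof* Take a star with center $v_s$, $\lambda$ edges of cost 1, and zero search costs. Place the target at a uniformly random leaf. Until detection, a deterministic solution behaves independently of the target, and it searches at most $iL$ leaves before time $i$. Take $i=\lfloor\lambda/(2L)\rfloor$ and apply Yao's principle. ∎

**Corollary 2.1** *Every randomized solution has expected competitive ratio $\Omega(1+\lambda/L+k/\log(L+1))$.*

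*Proof* The ratio is at least 1. The fraction inside the floor in Lemma 2.1, taken with $L_1=L$, is at least $k/(5\log(L+1))-2$. Combine these facts with Lemma 2.2. ∎

### 2.2 A metric anti-isolation lemma

**Theorem 2.1** *Let $H$ be a finite digraph with non-negative arc costs, let $t$ be a vertex, and let $r\ge0$ and $h>0$. Suppose that vertices $x_1,\dots,x_N$ and sets $B_1,\dots,B_N$ of at most $\kappa$ arcs each satisfy*
$$d_{H-B_j}(t,x_j)\le r\qquad\text{and}\qquad d_{H-B_j}(t,x_i)>r+h\quad\text{for all } i\ne j .$$
*Then $N\le38^{2\kappa+3}\,4^{5r/h+5}$.*

We begin by normalizing the instance. Let $\sigma$ be the number of vertices. Scale all costs, together with $r$ and $h$, so that $h=5\sigma$. Then round each arc cost down to an integer $\ell(u,v)$. Every distance drops by less than $\sigma$. With $T=\lfloor r\rfloor+4\sigma$, the distances in the first hypothesis are now at most $T-4\sigma$, and those in the second are at least $T$.

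Add a vertex $\omega$ and zero-cost arcs $(x_j,\omega)$, and add $(x_j,\omega)$ to $B_j$. Make every out-degree at most 2 by expanding vertices into binary out-trees of zero-cost arcs. From now on, $x_j$ denotes the tail of the $j$-th arc into $\omega$.

Put $\varphi_j(v)=\min\{T,d_{H-B_j}(t,v)\}$, and let $P_j$ be a cheapest path from $t$ to $x_j$ in $H-B_j$. We have:

- $|B_j|\le\kappa+1$ and $\varphi_j(\omega)=T$;
- $\varphi_j(v)-\varphi_j(u)\le\ell(u,v)$ for every arc $(u,v)\notin B_j$, with equality on $P_j$;
- $\varphi_j\le T-4\sigma$ on $P_j$.

**Definition 2.1** A *potential* is a function $\pi$ from the vertices to $\{0,\dots,T\}$ with $\pi(\omega)=T$. The *excess* of an arc $(u,v)$ is $\max\{0,\pi(v)-\pi(u)-\ell(u,v)\}$, and $\mathcal E(\pi)$ is the total excess of all arcs.

A potential $b$ used as an upper bound is called a *cap*. A vertex $v$ is *capped* if $b(v)<T$, and $|b|$ is the number of capped vertices. Let $g(b)=\min\{\mathcal E(\pi):\pi\le b\}$, and let $\pi_b$ be a minimizer with the smallest sum of values.

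An arc $(u,v)$ is *$\theta$-crossing* for $b$ if $\pi_b(u)+\ell(u,v)<\theta\le\pi_b(v)$.

Informally, a cap marks vertices that are presumed to be reached by given times, and the crossing arcs form a cut between them and $\omega$. We will repeatedly cap the heads of this cut. Each step at most triples the number of capped vertices, and each index $j$ can survive only $O(\kappa+1)$ suitable steps.

The first lemma is a form of translation submodularity from discrete convex analysis (Murota 2003).

**Lemma 2.3** *Let $\pi,\psi$ be potentials, and let $c:\mathbb Z\to\mathbb Z$ be non-decreasing and 1-Lipschitz with $c(0)=0$. Put*
$$\pi'=\pi-c(\pi-\psi),\qquad\psi'=\psi+c(\pi-\psi).$$
*Then $\pi'$ and $\psi'$ lie pointwise between $\pi$ and $\psi$. Their increments along any arc lie between the increments of $\pi$ and $\psi$. Moreover, $\mathcal E(\pi')+\mathcal E(\psi')\le\mathcal E(\pi)+\mathcal E(\psi)$.*

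*Proof* The first claim holds because $c(x)$ lies between $0$ and $x$. If $\pi$ and $\psi$ have increments $\alpha$ and $\beta$ along an arc, then $c(\pi-\psi)$ has an increment between $0$ and $\alpha-\beta$. The new increments therefore lie between $\alpha$ and $\beta$ and sum to $\alpha+\beta$. The excess of an arc is a convex function of the increment, which gives the inequality. ∎

**Lemma 2.4** *Let $b$ be a cap.*

(a) *If $\psi\le b$ is a potential, then $\mathcal E(\psi)\ge g(b)+\pi_b(v)-\psi(v)$ for every vertex $v$.*

(b) *If $b'\le b$ is a cap, then $\pi_{b'}\le\pi_b$.*

(c) *For each $\theta\in\{1,\dots,T\}$, at most $2|b|$ arcs are $\theta$-crossing.*

*Proof* (a) We prove $\mathcal E(\psi)\ge g(b)+\Delta$ by induction on $\Delta=\max(\pi_b-\psi)\ge0$. The case $\Delta=0$ is trivial. For $\Delta\ge1$, apply Lemma 2.3 with $\pi=\pi_b$ and $c(x)=\max\{0,x-\Delta+1\}$. Both new potentials are at most $b$. Since $\pi'$ has a smaller sum than $\pi_b$, integrality gives $\mathcal E(\pi')\ge g(b)+1$. Hence $\mathcal E(\psi)\ge\mathcal E(\psi')+1$. As $\max(\pi_b-\psi')=\Delta-1$, the induction hypothesis finishes the proof.

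(b) Lemma 2.3 with $c(x)=\max\{0,x\}$ replaces $\pi_{b'}$ and $\pi_b$ by their minimum and maximum. The maximum is at most $b$, so its excess is at least $g(b)$. The minimum is therefore a minimizer for $b'$. By the choice of $\pi_{b'}$, it equals $\pi_{b'}$.

(c) Raise $\pi_b$ by 1 at every uncapped vertex where it is less than $\theta$. The result is still at most $b$. Every crossing arc with an uncapped tail loses one unit of excess. An arc can gain excess, at most one unit, only if its head is raised and its tail is not. If such a tail has value at least $\theta$, the excess stays zero. So only non-crossing arcs with a capped tail can gain. By optimality, these are at least as numerous as the crossing arcs with an uncapped tail. The number of crossing arcs is thus at most the number of arcs with a capped tail, which is at most $2|b|$. ∎

Fix $j$. For a vertex $z$ of $P_j$, let $P_j[z]$ be the part of $P_j$ from $z$ onward. Let $R_z$ and $R_z^+$ be the caps that equal $\varphi_j$ and $\varphi_j+4\sigma$ on $P_j[z]$, respectively, and equal $T$ elsewhere. Writing $\wedge$ for the pointwise minimum, define
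$$\Phi_j(b,z)=g(b\wedge R_z)-g(b\wedge R_z^+)\ge0 .$$

**Lemma 2.5** *Let $b'\le b$ be caps, let $z\in P_j$, and let $z'\in P_j[z]$.*

(a) $\Phi_j(b,z)\le4\sigma(\kappa+1)$.

(b) $\Phi_j(b',z')\le\Phi_j(b,z)$.

(c) *Let $\gamma$ be the maximum of $\pi_b-\varphi_j$ on $P_j[z]$. Suppose that $\gamma\ge4\sigma$, that $\pi_b(z')-\varphi_j(z')\ge\gamma-\sigma$, and that $b'(z')\le\varphi_j(z')+\sigma$. Then $\Phi_j(b',z')\le\Phi_j(b,z)-2\sigma$.*

*Proof* In (a) and (b) we use Lemma 2.3 with $c(x)=\min\{4\sigma,\max\{0,x\}\}$. For this choice,
$$\pi'\le\pi,\qquad\pi'\le\max\{\psi,\pi-4\sigma\},\qquad\psi'\le\psi+4\sigma,\qquad\psi'\le\max\{\psi,\pi\}.$$

(a) Let $\pi$ be a minimizer for $b\wedge R_z^+$, and let $\psi=\varphi_j$. Then $\pi'\le b\wedge R_z$. On an arc outside $B_j$, the increment of $\pi'$ lies between those of $\pi$ and $\varphi_j$, and $\varphi_j$ has no excess. So $\pi'$ has no more excess than $\pi$ there. On each arc of $B_j$, the excess grows by at most $4\sigma$.

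(b) Let $\pi$ be a minimizer for $b'\wedge R_{z'}^+$, and $\psi$ a minimizer for $b\wedge R_z$. Then $\pi'\le b'\wedge R_{z'}$ and $\psi'\le b\wedge R_z^+$. Hence
$$g(b'\wedge R_{z'})+g(b\wedge R_z^+)\le g(b'\wedge R_{z'}^+)+g(b\wedge R_z),$$
which is the claim.

(c) Obtain $b''$ from $b$ by setting its value at $z'$ to $\varphi_j(z')+\sigma$. Since $b(z')\ge\pi_b(z')\ge\varphi_j(z')+3\sigma$, we have $b'\le b''\le b$ and $b''\wedge R_z=b\wedge R_z$. By (b), $\Phi_j(b',z')\le\Phi_j(b'',z)$. It remains to show that
$$g(b''\wedge R_z^+)\ge g(b\wedge R_z^+)+2\sigma .$$

Let $\psi$ be a minimizer for $b''\wedge R_z^+$, let $\pi=\pi_b$, and let $a=\gamma-4\sigma\ge0$. Lemma 2.3 with $c(x)=\max\{0,x-a\}$ gives
$$\pi'=\min\{\pi,\psi+a\},\qquad\psi'=\max\{\psi,\pi-a\}.$$
By the definition of $\gamma$, we have $\psi'\le b\wedge R_z^+$. Also $\pi'\le b$, and
$$\pi(z')-\pi'(z')\ge(\varphi_j(z')+\gamma-\sigma)-(\varphi_j(z')+\sigma)-a=2\sigma .$$
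Lemma 2.4(a) yields $\mathcal E(\pi')\ge\mathcal E(\pi)+2\sigma$. Therefore $\mathcal E(\psi)\ge\mathcal E(\psi')+2\sigma\ge g(b\wedge R_z^+)+2\sigma$. ∎

*Proof of Theorem 2.1* Let $W=\lceil T/\sigma\rceil$, which is at most $5r/h+5$. Consider a cap $b$ with $|b|\ge1$, integers $w,y\in\{0,\dots,W\}$, and an integer $q\ge-1$. Call $j$ *compatible* with $(b,w,y,q)$ if some vertex $z$ of $P_j$ satisfies:

1. $\varphi_j(z)\ge w\sigma$ and $b(z)\le\varphi_j(z)+\sigma$;
2. $\pi_b-\varphi_j\le y\sigma$ on $P_j[z]$;
3. $\Phi_j(b,z)\le2\sigma q$.

We claim that the number $\nu$ of compatible indices satisfies
$$\nu\le38^{q+1}\,|b|\,2^{W-w+y}.\tag{1}$$
This implies the theorem. Indeed, let $b$ be $0$ at $t$ and $T$ elsewhere. Taking $z=t$ and using Lemma 2.5(a), every $j$ is compatible with $(b,0,W,2\kappa+2)$.

We prove (1) by induction on $q$. For $q=-1$ no index is compatible, because $\Phi_j\ge0$. Let $q\ge0$. For $w'\le W$ and $\theta\in\{1,\dots,T\}$, let $b_{w',\theta}$ be obtained from $b$ as follows: at every head $v\ne\omega$ of a $\theta$-crossing arc, replace $b(v)$ by $\min\{b(v),(w'+1)\sigma\}$. This cap does not depend on $j$, and $|b_{w',\theta}|\le3|b|$ by Lemma 2.4(c).

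If $\pi_b(x_j)<T$, then $(x_j,\omega)$ is $T$-crossing. This happens for at most $2|b|$ indices. Let $j$ be any other compatible index, with witness $z$, and let $\gamma$ be the maximum of $\pi_b-\varphi_j$ on $P_j[z]$. Then $\gamma\ge T-\varphi_j(x_j)\ge4\sigma$. Put $y'=\lceil\gamma/\sigma\rceil\le y$.

For each of the $\sigma$ integers $e$ with $\gamma-\sigma<e\le\gamma$, let $z_e$ be the first vertex of $P_j[z]$ at which $\pi_b-\varphi_j\ge e$. By condition 1, $\pi_b(z)-\varphi_j(z)\le\sigma<e$, so $z_e$ has a predecessor $u$ on $P_j[z]$. Put
$$\theta=\varphi_j(z_e)+e,\qquad w'=\lfloor\varphi_j(z_e)/\sigma\rfloor\ge w .$$
Then
$$\pi_b(u)+\ell(u,z_e)<\varphi_j(u)+e+\ell(u,z_e)=\theta\le\pi_b(z_e),$$
so $(u,z_e)$ is $\theta$-crossing.

It follows that $j$ is compatible with $(b_{w',\theta},w',y',q-1)$, with witness $z_e$. Condition 1 holds by construction, condition 2 by Lemma 2.4(b), and condition 3 by Lemma 2.5(c).

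The value $\theta$ is strictly increasing in $e$, so $j$ yields $\sigma$ different triples $(w',y',\theta)$. Each of them satisfies $(w'+y'-2)\sigma<\theta<(w'+y'+1)\sigma$, which leaves at most $3\sigma$ values of $\theta$ for given $w'$ and $y'$. Double counting and the induction hypothesis give
$$\sigma(\nu-2|b|)\le\sum_{w'=w}^{W}\sum_{y'=0}^{y}3\sigma\cdot38^{q}\cdot3|b|\cdot2^{W-w'+y'}\le36\,\sigma\,38^q\,|b|\,2^{W-w+y}.$$
This proves (1). ∎

### 2.3 Representative sets

For a vertex set $X$, write $d_H(X,t)=\min_{x\in X}d_H(x,t)$.

**Theorem 2.2** *Let $H$ be a finite digraph with non-negative arc costs, let $t$ be a vertex, let $X$ be a vertex set, and let $D\ge h>0$. There is a subset $X'\subseteq X$ of size $2^{O(\kappa+D/h)}$ such that every set $A$ of at most $\kappa$ arcs with $d_{H-A}(X,t)\le D$ satisfies*
$$d_{H-A}(X',t)\le d_{H-A}(X,t)+h .$$

*Proof* Put $\eta=h/3$ and $f_A(x)=d_{H-A}(x,t)$. Let $N=2^{O(\kappa+D/h)}$ be an integer upper bound from Theorem 2.1, applied to the reversed digraph with margin $\eta$ and any threshold up to $D+2\eta$.

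Fix a multiple $r$ of $\eta$ in $[0,D+\eta]$. Let $\mathcal A$ be the family of sets $A$ of at most $\kappa$ arcs for which some $x(A)\in X$ has $f_A(x(A))\le r$. Call $x$ *near* for $A$ if $f_A(x)\le r+\eta$, and *far* for $A$ if $f_A(x)>r+2\eta$.

We find $O(N^4)$ vertices of $X$ that are not all far for any $A\in\mathcal A$. The union of these sets over the $O(D/h)$ values of $r$ is the required $X'$: for a given $A$, round $d_{H-A}(X,t)$ up to a multiple $r$ of $\eta$. We may assume that $\mathcal A$ is non-empty.

*Step 1: a fractional solution.* Let $\beta=1/(2N^2)$. We claim that some distribution $\mu$ on $X$ gives mass at least $\beta$ to the near vertices of every $A\in\mathcal A$. Otherwise, by the minimax theorem, there is a distribution on $\mathcal A$ under which each vertex of $X$ is near with probability less than $\beta$. Draw $A_1,\dots,A_{N+1}$ independently from it. The expected number of pairs $i\ne j$ with $x(A_i)$ near for $A_j$ is less than $N(N+1)\beta\le1$. An outcome with no such pair contradicts Theorem 2.1.

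*Step 2: few patterns on a sample.* This step is the disambiguation argument of Alon et al. (2021). Fix a list of $n$ vertices of $X$. We construct a family $\mathcal C$ of at most $(n+1)^{N\log(n+1)}$ sets of positions with the following property: for each $A\in\mathcal A$, some member of $\mathcal C$ contains all near positions and no far position.

A subfamily $\mathcal A'\subseteq\mathcal A$ *shatters* a set $I$ of positions if every near/far labeling of $I$ is realized by a member of $\mathcal A'$. Let $s(\mathcal A')$ count the shattered sets. The labelings with exactly one near position show, by Theorem 2.1, that $|I|\le N$. Hence $s(\mathcal A)\le(n+1)^N$.

For a position $i$, let $\mathcal A'_{\rm near}$ and $\mathcal A'_{\rm far}$ consist of the members that give $i$ the respective label. Then
$$s(\mathcal A')\ge s(\mathcal A'_{\rm near})+s(\mathcal A'_{\rm far}).$$
Indeed, neither subfamily shatters a set containing $i$, and if both shatter $I$, then $\mathcal A'$ shatters both $I$ and $I\cup\{i\}$.

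Given $A$, scan the positions in order, starting with $\mathcal A'=\mathcal A$. At each position, predict the label whose subfamily has the larger value of $s$, breaking ties in a fixed way. If $A$ gives the position the opposite label, record the position and replace $\mathcal A'$ by the subfamily with that label. This at least halves $s(\mathcal A')$ and keeps $A$ in $\mathcal A'$. So at most $N\log(n+1)$ positions are recorded.

The predictions, reversed at the recorded positions, agree with $A$ wherever $A$ gives a label. They are determined by the set of recorded positions. Their sets of near positions form $\mathcal C$.

*Step 3: rounding.* We use double sampling (Haussler and Welzl 1987). Let $M=C_0N^4$ for a large absolute constant $C_0$, and draw $2M$ vertices independently from $\mu$. Let $p_0$ be the probability that the first $M$ are all far for some $A\in\mathcal A$. Since $\beta M\ge8$, Chebyshev's inequality shows that with probability at least $p_0/2$ there is such an $A$ for which, in addition, at least $\beta M/2$ of the last $M$ are near.

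Condition on the sample up to its order, form $\mathcal C$, and order the sample randomly. The last event requires some member of $\mathcal C$ of size at least $\beta M/2$ to fall entirely in the second half. Hence
$$p_0/2\le2^{N\log^2(2M+1)-\beta M/2}<1/2$$
when $C_0$ is large enough. Thus $p_0<1$, and some choice of the first $M$ vertices works. ∎

### 2.4 Routing to a known vertex

We now give a procedure, called *Wave-Routing* (WR), that uses $2^{O(m)}$ teams and time $O(D)$. It either settles whether a given vertex $t$ can be reached at cost about $D$, or discloses $m$ blockages. Let $\delta=D/m$.

When the procedure starts, build a digraph $H$ from $G-F$. Discard the edges of cost greater than $D$. Replace each remaining edge by two opposite directed paths, each with the same total cost as the edge and with arcs of cost at most $\delta$. If the edge is blocked, regard the first arc of each path as blocked. Let $H_F$ be $H$ without the arcs currently known to be blocked.

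Walks in $H$ can be carried out in $G$. A team that should pause inside an edge continues to the end of the edge and pauses there. Since $H$ offers it no other way forward, it never falls behind schedule.

For each vertex set $X$ of $H$, fix a set $X'$ given by Theorem 2.2 with $\kappa=2m$ and $h=\delta/2$. It can be found by exhaustive search. Put $\mathrm{Rep}(X)=X'\cup(X\cap\{t\})$. Since $D/h=2m$, these sets have size at most an integer $S=2^{O(m)}$ that is independent of $G$. Define
$$p=2m,\qquad n=1+2p^2S,\qquad K=mS,\qquad Q=2^pn^2K .$$

The procedure grows a rooted tree. Each node has a location in $H$ and is joined to each child by an unblocked path of cost at most $2\delta$. Nodes are created *open* and may later be *closed*. A *retired* team does nothing until the final step.

---

**Algorithm 1: WR$(t,D,m)$**

**Initiation:** the tree consists of an open root located at $v_s$.

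1. For tick $\tau=1,\dots,3p-1$, perform steps 2–6. Jump to step 7 as soon as $m$ blocked edges have been newly disclosed since the call began.
2. If $\tau\le2p$, activate $Q$ fresh teams at the root. They form *wave* $\tau$. Let $N_\tau(u)$ be the number of nodes in the subtree of $u$, including $u$, at the start of the tick. Steps 3–5 refer to the state at this moment and run in parallel.
3. If a closed node $u$ holds $z$ active teams, send $\lfloor z/N_\tau(u)\rfloor N_\tau(u')$ of them to each child $u'$. Retire the rest.
4. Call an open node *ready* if it has depth less than $p$ and holds at least $K$ active teams. Retire the teams at all other open nodes.
5. For each depth, let $Y$ be the set of ready nodes of that depth. Repeat the following *attempt* until it succeeds.
   - Let $X$ be the set of vertices reachable in $H_F$ at cost at most $2\delta$ from the location of a node of $Y$.
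   - For each $x\in\mathrm{Rep}(X)$, choose such a node and path, and send an unused team from that node along the path.
   - The attempt succeeds if none of these paths is blocked.
6. For each successful attempt, make every $x\in\mathrm{Rep}(X)$ the location of a new open child of the node chosen for it. Close all nodes of $Y$ and retire their teams.
7. Every team finishes its current edge and retraces its walk to $v_s$.

---

**Lemma 2.6** *There is an absolute constant $C\ge4$ such that, for every integer $m\ge1$ and every $D>0$, WR uses at most $C^m$ teams and ends within time $20D$. At its end, at least one of the following holds:*

(i) *at least $m$ blocked edges have been newly disclosed;*

(ii) *an unblocked walk from $v_s$ to $t$ of cost at most $4D$ is known;*

(iii) *$d_{G-F}(v_s,t)>D$.*

*Proof* **Resources.** The procedure uses $2pQ=2^{O(m)}$ teams. A failed attempt discloses a blocked edge that was unknown when the attempt began. So each set $Y$ makes at most $m$ attempts, and $K$ teams per node suffice.

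Run the moves and attempts in common periods of length $2\delta$. There is one period per tick, plus at most $m$ periods for repetitions. These take time at most $(3p+m)2\delta=14D$. Each team walks at most $2\delta p=4D$ in $H$, so step 7 takes at most $D+5D$.

The active teams at depth $i$ in tick $\tau$ all belong to wave $\tau-i$. Hence at most $2p^2$ sets $Y$ are non-empty, and the tree never has more than $n$ nodes.

From now on assume that (i) fails, so that all ticks are completed.

**Every node of depth less than $p$ is closed at the end.** This is the argument of Dereniowski et al. (2015). Suppose that $u_0,\dots,u_j$ is a path from the root, that $j<p$, and that $u_j$ is never closed.

For a wave $a$, let $i(a)$ be the least $i$ such that $u_i$ is not closed at the start of tick $a+i$. Children are created exactly when their parent is closed. So for $1\le i\le i(a)$, the node $u_i$ exists at the start of tick $a+i-1$. Define
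$$\Lambda_a=\prod_{i=1}^{i(a)}\frac{N_{a+i}(u_i)}{N_{a+i-1}(u_i)} .$$
All factors are at least 1. For fixed $i$, the factors of different waves measure the growth of one subtree in different ticks, so their product is at most $n$. Thus $\prod_a\Lambda_a\le n^j$, and at most $j$ waves have $\Lambda_a>n$.

Consider a wave with $\Lambda_a\le n$. Let $z_i$ be the number of its active teams at $u_i$, and let $\rho_i=\lfloor z_i/N_{a+i}(u_i)\rfloor$. Then
$$\rho_0\ge\lfloor Q/n\rfloor,\qquad\rho_i=\left\lfloor\rho_{i-1}\frac{N_{a+i-1}(u_i)}{N_{a+i}(u_i)}\right\rfloor .$$
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, induction along the path gives $\rho_{i(a)}\ge Q/(2^pn\Lambda_a)\ge K$. This wave therefore closes $u_{i(a)}$.

Different waves close different nodes, and $u_j$ is never closed. So there are at most $j$ waves of this kind as well. This accounts for at most $2j<2p$ waves, a contradiction.

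**Progress toward $t$.** Assume that (iii) also fails. Let $A$ be the set of blocked arcs of $H$ known at the end, and let $f(v)=d_{H-A}(v,t)$. Then $|A|\le2m$ and $f(v_s)\le D$. At every moment $H_F$ contains $H-A$.

Take a node of depth $j<p$ whose location $v$ satisfies $f(v)\le D-j\delta/2$. Consider the set $X$ of the attempt that closed this node.

- If $f(v)\le2\delta$, then $t\in X$. So $t\in\mathrm{Rep}(X)$, and $t$ becomes the location of a node.
- Otherwise, follow a cheapest path from $v$ to $t$ in $H-A$ until the cost first reaches $\delta$. The vertex reached lies in $X$ and has $f$-value at most $f(v)-\delta$. By Theorem 2.2, some node of depth $j+1$ is created whose location has $f$-value at most $f(v)-\delta/2$.

Theorem 2.2 holds for all arc sets at once, so it does not matter that $A$ is defined in hindsight. Starting from the root, the first case occurs by depth $p-1$, where $D-j\delta/2=\delta/2$. The tree then contains an unblocked walk to $t$ of cost at most $2\delta p=4D$, which is (ii). ∎

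### 2.5 Asymptotically optimal deterministic solution for the $(k,L)$-ORSP

Let $q=\lfloor\sqrt L\rfloor$ and $m=\lfloor\log_Cq\rfloor$. If $m=0$, one team runs the LCS. Otherwise we use the *Doubling-Wave-Search* (DWS) algorithm below.

Following Shiri and Tozan (2022), the *operational cost* of $v\in V^t$ is $d_{G-F}(v_s,v)+s_v$. A *candidate* is an unsearched potential target whose operational cost is at most the current bound $D$.

---

**Algorithm 2: DWS** (stops when the target is detected)

**Initiation:** while some unsearched potential target has operational cost 0, one team tries a zero-cost path to it, searches it if it arrives, and returns. Then set $D$ to the least operational cost of an unsearched potential target.

1. While there is no candidate, double $D$.
2. Let $U$ consist of $q^2$ candidates, or of all candidates if there are fewer. Fix a tree of cheapest paths from $v_s$ in $G-F$.
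3. List $U$ in depth-first order, and split it into at most $q$ consecutive groups of size at most $\lceil|U|/q\rceil$. Give each group a *leader* among its members. Its *span* is the smallest subtree containing the group.
4. In parallel, run WR$(\text{leader},3D,m)$ for each group, with $q$ teams per group.
5. For each group whose call has outcome (ii), assign one team to each member. The team follows the known walk to the leader, moves within the span to its member, searches it, and returns. It turns back if it meets a blocked edge.
6. Go to step 1.

---

**Theorem 2.3** *Under complete communication, the optimal deterministic and randomized competitive ratios of the $(k,L)$-ORSP are both*
$$\Theta\Big(1+\frac\lambda L+\frac{k}{\log(L+1)}\Big)$$
*for all $k\ge0$ and $\lambda,L\ge1$.*

*Proof* The lower bound is Corollary 2.1. If $m=0$, then $L$ is bounded by an absolute constant, and the ratio $2(k+\lambda)-1$ of the LCS suffices. Let $m\ge1$. Then $q\ge C^m\ge4m^2$, so there are enough teams for step 4.

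Call one execution of steps 2–5 a *round*, and call the rounds with a common value of $D$ a *phase*. Two members of a group are within cost $2D$ of each other in their span. A round therefore takes time at most $60D+2(12D+2D)+D=89D$.

Call a round *rich* if it discloses at least $m$ new blocked edges, and *poor* otherwise. There are at most $k/m$ rich rounds.

Consider a poor round. Call a group *spoiled* if its span contains a newly disclosed blocked edge. The members of $U$ below a tree edge are consecutive in depth-first order, so each edge lies in at most two spans. Hence at most $2m$ groups are spoiled, and a group of size one is never spoiled.

Take an unspoiled group. Its call to WR does not have outcome (i).

- If it has outcome (ii), then no team turns back, and all members are searched.
- If it has outcome (iii), then the leader is at distance greater than $3D$ from $v_s$ in $G-F$. The span lies in $G-F$, so every member is at distance greater than $D$.

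In both cases no member remains a candidate.

Within a phase, the set of candidates only shrinks. A poor round with $|U|=q^2$ removes at least $q^2-2mq\ge q^2/2$ candidates. Once at most $q^2$ remain, one poor round leaves at most $2mq$, and a second leaves at most $4m^2\le q$. In a third all groups have size one, and no candidate is left. A phase therefore has at most $k/m+2\lambda/q^2+3$ rounds.

The initiation takes no time. If it does not detect the target, it ends with $0<D\le\mathrm{OPT}$. Once $D\ge\mathrm{OPT}$, the vertex $v_*$ remains a candidate until it is searched. So the last value of $D$ is less than $2\,\mathrm{OPT}$, and the values of $D$ sum to less than $4\,\mathrm{OPT}$. The total time is at most
$$356\,(k/m+2\lambda/q^2+3)\,\mathrm{OPT}.$$
Since $q^2\ge L/4$ and $m=\Omega(\log(L+1))$, the theorem follows. ∎

**Corollary 2.2** *The $k$-CTP with $L$ travelers and complete communication has optimal deterministic and randomized ratios $\Theta(1+k/\log(L+1))$. In particular, as $k$ grows, the ratio stays bounded if and only if $L=2^{\Omega(k)}$.*

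*Proof* Take $\lambda=1$ in the upper bound. The instance in Lemma 2.1 has a known target of search cost zero. ∎

## 3 Online solutions with restricted communication

Unless there are exponentially many teams, only the transmitters contribute to the speed-up against blockages for a known target.

**Theorem 3.1** *Let $k\ge8$ and $L\le2^{k/4}$. The optimal deterministic and randomized competitive ratios of the $(k,L)$-ORSP are both*

(a) *$\Theta(k+\lambda/L)$ if $L_1=0$;*

(b) *$\Theta(k/\log(L_1+1))$ if $L_1\ge1$ and $\lambda=1$.*

*Proof* The assumptions give $k-2\log(2L)\ge k/4$. Since every ratio is at least 1, Lemma 2.1 yields the lower bound $\Omega(k/\log(16(L_1+1)))$. Together with Lemma 2.2, this proves both lower bounds.

For (a), divide $V^t$ into sets of size at most $\lceil\lambda/L\rceil$, and let each team run the LCS on its own set. The team responsible for $v_*$ faces an instance of the $k$-ORSP with the same offline optimum. Its ratio is at most $2(k+\lceil\lambda/L\rceil)-1$.

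For (b), let the transmitters run the solution of Theorem 2.3 by themselves. Their ratio is $O(1+k/\log(L_1+1))$, and $\log(L_1+1)\le k$. ∎

## 4 Summary of competitive analysis results

Table 2 collects the results for general graphs. In each row, the lower bound holds for randomized solutions and is met up to a constant factor by a deterministic solution.

**Table 2** Summary of results

| Communication | Assumptions | Optimal ratio | Solution |
|---|---|---|---|
| Complete | none | $\Theta(1+\lambda/L+k/\log(L+1))$ | DWS (LCS for bounded $L$) |
| Limited | $\lambda=1$, $k\ge8$, $L\le2^{k/4}$ | $\Theta(k/\log(L_1+1))$ | the same, run by the transmitters |
| Absent | $k\ge8$, $L\le2^{k/4}$ | $\Theta(k+\lambda/L)$ | LCS on a partition of $V^t$ |

## 5 Conclusions and future research

We determined, up to a constant factor, the worst-case value of additional communicating teams in online routing and searching. The two kinds of uncertainty respond differently. The effort of finding the target is divided by the number of teams, while the delay caused by blockages is divided only by its logarithm. Without communication, subexponentially many teams reduce that delay by no more than a constant factor. In the regimes of Table 2, randomization does not change the order of the ratio.

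Several questions remain. Our constants are large, and we do not give a polynomial-time implementation of the DWS. The graph in Lemma 2.1 has $2^{k+1}$ vertices, so a better speed-up may be possible on graphs of size polynomial in $k$. We also leave open the ratio under limited communication with several potential targets, and whether $2^{O(k)}$ teams achieve a constant ratio for a known target without communicating.
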